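# BlockScout: Near-Optimal Source Discovery at Small Depth in Networks with Few Hidden Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

A process that captures data from a social medium can follow only the users it has already met in collected messages. We ask how much it loses by not knowing the network. We consider block networks with at most $S$ hidden communities and at most $S$ possible message outcomes, in which every mention reveals a new user. One algorithm, *BlockScout*, competes with every policy that knows the network, makes $n$ observations and stays within $d$ generations of the seed. Its overhead is $(dS\log n)^{O(S)}$, which is polylogarithmic for fixed $S$ and polylogarithmic $d$. No homophily, separation between communities or lower bound on mention probabilities is assumed. An overhead of $S^{\Omega(S)}$ is necessary when $d\ge S$ and $n\ge 2S^2$.

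## 1 Introduction

Streaming interfaces let a client listen to a few accounts of a social medium, but they do not list the accounts worth listening to. Gisselbrecht et al. (2015) treated this as a bandit problem whose arms are revealed during play: their *WhichStreams* method follows known users and adds the users they mention to its pool. Their regret bound assumes that the pool is complete. It describes what happens once a good source has been met, and leaves open the cost of meeting it.

That cost can dominate. A community of specialists may be mentioned only by a small group of intermediaries, whose own messages look like everyone else's. The intermediaries may be recognizable only by whom they mention, and those users in turn only by whom they mention. Someone who knew the statistics of the network could design a test for each stage and divide a budget among the tests. A capture process has to manage without that knowledge.

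In this work, we show that such knowledge is worth little when communities are few and crawls are shallow. The users belong to at most $S$ hidden communities, with arbitrary mention probabilities and arbitrary laws on at most $S$ message outcomes. The benchmark is the best policy designed for the network at hand, among those that make $n$ observations within $d$ generations of the seed.

The paper makes three contributions:

- We give an algorithm that knows only $n,d,S$ and makes $n\Lambda$ observations, where $\Lambda=(dS\log n)^{O(S)}$. If a benchmark policy can name a member of some community with probability $p$, the algorithm does so with probability at least $(p-1/n)/\Lambda$.
- We deduce a regret bound that includes the cost of discovery, and a near-optimal test of whether two users belong to the same community.
- We prove that $\Lambda\ge S^{\Omega(S)}$ is necessary when $d\ge S$ and $n\ge2S^2$. If also $d$ and $\log n$ are polynomial in $S$, the optimal overhead is therefore $S^{\Theta(S)}$.

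Section 2 defines the task. Section 3 presents the algorithm and its analysis. Section 4 gives the consequences and the lower bound, and Section 5 discusses earlier work.

## 2 Dynamic Source Discovery

A *block network* consists of a set $\mathcal X$ of *types* (communities), a set $\Omega$ of *outcomes* (for example, relevance grades), and stochastic matrices $R$ from $\mathcal X$ to $\Omega$ and $P$ from $\mathcal X$ to $\mathcal X$. We assume $|\mathcal X|,|\Omega|\le S$. Every user has a fixed hidden type. Initially one *seed* user, of type $x_0$, is known.

One observation, called a *follow*, goes as follows:

1. The policy picks a known user, possibly one it has followed before. Let $i$ be this user's type.
2. It observes an outcome drawn from $R(i,\cdot)$.
3. The user mentions a new user, whose hidden type is drawn from $P(i,\cdot)$.

All draws are independent. This is a large-population form of the stochastic block model (Holland, Laskey, and Leinhardt 1983). If mentions are uniform within communities of at least $M$ members, then $T$ follows meet the same user twice with probability at most $T^2/M$.

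The seed is in generation 1, and a mentioned user is one generation after the user who mentioned it. At the end, a policy *names* a known user. A policy has *depth* $d$ if it follows and names only users of generation at most $d$. Fix integers $n,d,S\ge2$ and set

$$\varphi(j)=\sup\ \Pr(\text{the named user has type } j), \tag{1}$$

where the supremum is over all policies of depth $d$ with at most $n$ follows. These policies may be adaptive and randomized, and may depend on $P,R,x_0$ and $j$.

As an example, take two common types that always produce outcomes 0 and 1 respectively. Both mention type 1 with probability $1/2$, an intermediary with probability $n^{-1/2}$, and type 0 otherwise. Intermediaries always produce outcome 0. They mention type 1 with probability $1/2+n^{-1/4}$, a recognizable specialist with probability $1/n$, and type 0 otherwise. From a common seed, a policy that ignores outcomes needs order $n^{3/2}$ follows to meet a specialist. Up to logarithms, $n$ follows suffice if one screens $\sqrt n$ candidates by examining $\sqrt n$ mentions of each. In general networks such screening tests are nested, and their costs can differ by powers of $n$.

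## 3 Partition refinement approach

The algorithm works with increasingly fine partitions of the types. It decides whether two users lie in the same cell by sorting the users they mention into the cells of earlier partitions. The main step of the analysis shows that, whenever some test can separate two types in a cell, this one-hop procedure can split a cell at a comparable cost.

### 3.1 Background: Tests and Hellinger Distance

**Notations** For laws $A,B$ on a finite set, write

$$h^2(A,B)=\tfrac12\sum(\sqrt A-\sqrt B)^2,\qquad V(A,B)=\sum\frac{(A-B)^2}{A+B}.$$

We use the following standard facts: $h$ is a metric, $h^2$ is jointly convex, and $1-h^2$ is multiplicative over independent repetitions. Moreover,

$$2h^2\le V\le4h^2,\qquad h^2\le \mathrm{TV}\le\sqrt2\,h,\qquad 2h^2\le \mathrm{KL}\le\chi^2 .$$

A *test* is a policy of depth $d$, started from a single user, with a bounded number of follows. Its transcript includes its private random choices. If the starting user has type $z$, let $Q_z$ be the law of the transcript and $c(z)$ the expected number of follows. For a law $\nu$ on types, put $\nu Q=\sum_z\nu(z)Q_z$ and $\nu(c)=\sum_z\nu(z)c(z)$.

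For a partition $\Pi$ of $\mathcal X$, let $I(\Pi)$ be the least nonnegative number such that

$$h^2(Q_w,Q_z)\le I(\Pi)\,c(w) \tag{2}$$

for every test and all $w,z$ in a common cell. Thus $1/I(\Pi)$ measures the cost of the cheapest distinction that $\Pi$ does not make. Refining $\Pi$ cannot increase $I(\Pi)$. Also $I(\Pi)\le1$, since $h^2$ is at most the probability of making any follow.

**Three inequalities** The first is a weak form of a contraction bound of Ordentlich and Polyanskiy (2022).

**Lemma 1.** *For every test and all laws $\sigma,\sigma'$ on $D\subseteq\mathcal X$,*
$$h^2(\sigma Q,\sigma'Q)\le 8S\,h^2(\sigma,\sigma')\max_{w,z\in D}h^2(Q_w,Q_z).$$

*Proof.* Let $w$ maximize $\sigma+\sigma'$. Then
$$\sigma Q-\sigma'Q=\sum_{z\ne w}(\sigma(z)-\sigma'(z))(Q_z-Q_w),$$
and $\sigma Q+\sigma'Q\ge(\sigma(z)+\sigma'(z))(Q_z+Q_w)$ for each $z\neq w$. Cauchy–Schwarz gives $V(\sigma Q,\sigma'Q)\le S\,V(\sigma,\sigma')\max_zV(Q_z,Q_w)$. Now use $2h^2\le V\le4h^2$. □

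The second is a variant of Hellinger subadditivity (Jayram 2009) for interleaved experiments.

**Lemma 2.** *A policy adaptively probes finitely many independent components, at total cost at most $m$. Each component has one law in world $A$ and another in world $B$. Suppose every experiment on a single component has squared Hellinger distance between the worlds at most $\eta$ times the smaller of its two expected costs. Then the policy's transcript laws satisfy $h^2(Q_A,Q_B)\le4\eta m$.*

*Proof.* Transcript probabilities factor as $Q_A=\pi\prod_ea_e$ and $Q_B=\pi\prod_eb_e$. Here $\pi$ accounts for the policy's choices, and $a_e,b_e$ are the probabilities that component $e$ answers as recorded. Let $\bar Q=\pi\prod_e(a_e+b_e)/2$, and let $Q^e$ be $Q_A$ with $a_e$ replaced by $b_e$. Both are probability laws, and

$$2h^2(Q_A,\bar Q)\le \mathrm{KL}(Q_A\|\bar Q)=\sum_e \mathrm{KL}\Big(Q_A\Big\|\frac{Q_A+Q^e}2\Big)\le\sum_e\frac{V(Q_A,Q^e)}2\le2\sum_eh^2(Q_A,Q^e).$$

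Simulating all other components privately under $A$ turns the policy into an experiment on $e$ alone. The expected costs of these experiments under $A$ sum to at most $m$. Hence $h^2(Q_A,\bar Q)\le\eta m$. The same holds for $Q_B$, and the triangle inequality concludes. □

**Lemma 3.** *Suppose that, for every $m$, every test with at most $m$ follows has $h^2(Q_i,Q_j)\le\eta m$. Then every test has $h^2(Q_i,Q_j)\le80\eta\,c(i)$.*

*Proof.* Take a test with $x=h^2(Q_i,Q_j)>0$ and repeat it $\lceil4/x\rceil\le5/x$ times. Some event is then more likely under $i$ than under $j$ by at least $1-e^{-4}$. Abort before exceeding $m=20c(i)/x$ follows. Under $i$ this happens with probability at most $1/4$. The aborted test therefore has $\mathrm{TV}\ge0.73$, so $h^2\ge1/4$. Thus $\eta m\ge1/4$. □

### 3.2 Discovering Sources with BlockScout

**Profiles and partitions** Let $N$ be the least power of two with $N\ge n$. Set

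$$L=S-1,\qquad G=2^{17}d^2S^5,\qquad K=\lceil C_0S\log(ndS)\rceil,$$

where $C_0$ is a large absolute constant.

The algorithm guesses *prices* $1=t_0\le t_1\le\dots\le t_L\le t_{L+1}=N$ and *shifts* $\xi_1,\dots,\xi_L$. For $1\le\ell\le L$, the price $t_\ell$ is uniform among the powers of two in $[t_{\ell-1},N]$, and $\xi_\ell$ is uniform in $[0,1)$. Put $\varepsilon_\ell=(2Gt_\ell)^{-1/2}$.

The guess and the network determine nested partitions $\Pi_0=\{\mathcal X\},\Pi_1,\dots,\Pi_L$. Cells of different levels are regarded as distinct, even when they are equal as sets. For $D\in\Pi_b$, let $D_0\supseteq\dots\supseteq D_b=D$ be the cells containing it. For a type $i$ and a cell $C\in\Pi_{b+1}$ inside $D$, define

$$\kappa_i(D)=\sum_{a=0}^bt_{a+1}P(i,D_a),\qquad y_i(C)=\frac{P(i,C)}{\kappa_i(D)}. \tag{3}$$

The *yield* $y_i(C)$ is the rate at which screening the mentions of a type-$i$ user finds members of $C$, if a comparison at level $a$ costs $t_a$. Yields do not increase along a chain of nested cells.

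The *$\ell$-profile* of $i$ lists $\sqrt{R(i,\omega)}$ for all outcomes $\omega$ and $\sqrt{y_i(C)}$ for all cells of levels $1,\dots,\ell$. It has at most $S^2$ coordinates. Two types share a cell of $\Pi_\ell$ if they share a cell of $\Pi_{\ell-1}$ and their $(\ell-1)$-profiles agree after each coordinate is rounded by

$$x\mapsto\lfloor x/\varepsilon_\ell+\xi_\ell\rfloor. \tag{4}$$

**Surveys and comparisons** The algorithm accesses these partitions through two mutually recursive procedures.

$\mathrm{Survey}(u,\ell,B)$ estimates the $\ell$-profile of a user $u$. It first follows $u$ exactly $B$ times and counts the outcomes. It then builds its own list of *representatives* of cells. For $b=0,\dots,\ell-1$ and each represented $D\in\Pi_b$, it repeats the following trial until the charges for $D$ reach $B$. The single cell of $\Pi_0$ counts as represented.

1. Follow $u$ to obtain a new user $v$.
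2. For $a=1,\dots,b$, charge $t_a$ and compare $v$ with the representative of $D$ using $\mathrm{Same}_a$. End the trial at the first negative answer.
3. Charge $t_{b+1}$ and compare $v$ with the representatives of level $b+1$ using $\mathrm{Same}_{b+1}$. If none matches, make $v$ a representative. Add one to the count of its cell.

At most $S$ representatives are kept per level, and any further ones are discarded. Each coordinate is estimated by $\sqrt{\text{count}/B}$, with count zero for cells never seen.

$\mathrm{Same}_\ell(u,v)$ decides whether two users lie in the same cell of $\Pi_\ell$. If $\ell>1$ and $\mathrm{Same}_{\ell-1}(u,v)$ answers no, so does it. Otherwise it surveys both users at level $\ell-1$ with budget

$$B_\ell=1200\,S^6KG\,t_\ell .$$

It matches the two lists of representatives by lower-level comparisons. It answers yes if the two estimated profiles agree after the rounding (4).

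**Algorithm 1: BlockScout**

```
Input: n, d, S and the seed user
Guess the prices and the shifts;
Draw H uniformly from {0, ..., S-1};
u <- seed;
repeat H times
    Run Survey(u, L, 16KSN);
    u <- a uniformly random representative from this survey (any level);
end
Name u;
```

The algorithm stays within $2S$ generations, whatever the value of $d$.

**Theorem 1.** *There is $\Lambda=(dS\log n)^{O(S)}$, with an absolute implied constant, such that BlockScout makes at most $n\Lambda$ follows. On every block network with at most $S$ types and $S$ outcomes, and for every type $j$,*

$$\boxed{\ \Pr(\text{BlockScout names a user of type } j)\ \ge\ \frac{\varphi(j)-1/n}{\Lambda}\ }$$

*where $\varphi$ is the benchmark (1) for depth $d$ and $n$ follows.*

### 3.3 Theoretical Analysis

**Cost and accuracy** Call $\xi_\ell$ *safe* if $x/\varepsilon_\ell+\xi_\ell$ is at distance at least $1/(8S^3)$ from the integers for every coordinate $x$ of every $(\ell-1)$-profile. There are at most $S^3$ such values. So $\xi_\ell$ is safe with probability at least $3/4$, given $t_\ell$ and the earlier choices.

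Call a survey or a run *ideal* if the comparisons it requests are answered exactly.

**Proposition 1.** *There is $F=n(dSK)^{O(S)}$, at least as large as every survey budget, such that the following hold with $\delta=4S^2Fe^{-K}$.*

*(a) BlockScout, and each comparison, makes at most $F$ follows.*

*(b) An ideal survey with budget $B\le F$ estimates all coordinates within $3\sqrt{K/B}$, except with probability $\delta$.*

*(c) If all shifts are safe, each comparison errs with probability at most $F\delta$, and the run differs from an ideal run with probability at most $F\delta$.*

*Proof.* (a) Let $\Gamma=14400\,S^9KG$. We show by induction that $\mathrm{Same}_a$ makes at most $\Gamma^at_a$ follows. Assume this for $a\le\ell$, and consider a level-$\ell$ survey with $B\ge St_\ell$. A trial with charge $X$ makes at most $2S\Gamma^\ell X$ follows. At most $S^2$ cells are processed, each with total charge at most $2B$. So the survey makes at most $5S^3\Gamma^\ell B$ follows.

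Adding the two surveys, the first comparison and the matching, $\mathrm{Same}_{\ell+1}$ makes at most $12S^3\Gamma^\ell B_{\ell+1}=\Gamma^{\ell+1}t_{\ell+1}$ follows. The main loop runs fewer than $S$ surveys, which gives (a).

(b) If $W$ is a sum of i.i.d. variables in $[0,1]$, the Chernoff bound in relative-entropy form, together with $\mathrm{KL}\ge2h^2$, gives

$$\Pr\big(|\sqrt W-\sqrt{\mathbb EW}|\ge\sqrt K\big)\le2e^{-K}. \tag{5}$$

This handles the outcome coordinates.

Now fix a represented $D$ and a subcell $C$ at the next level. Let $X$ be the charge of a trial and $Z$ the indicator that its user lies in $C$. Then $\mathbb EX=\kappa_i(D)$, where $i$ is the type of $u$. By (3), both $Z$ and $y_i(C)X$ lie in $[0,1]$ and have mean $P(i,C)$.

Apply (5) to both partial sums, for each possible number of trials, which is at most $B$. When the trials stop, the sum of the $y_i(C)X$ lies in $[By_i(C),By_i(C)+1]$. Hence
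$$\big|\sqrt{\text{count}}-\sqrt{By_i(C)}\big|\le2\sqrt K+1\le3\sqrt K.$$
If the count is zero, the estimate zero is also accurate for all finer cells inside $C$, since their yields are no larger. A union bound gives (b).

(c) We have $3\sqrt{K/B_\ell}<\varepsilon_\ell/(8S^3)$. So a comparison with a safe shift is correct whenever its subcalls are correct and its two ideal surveys are accurate. Apply a union bound recursively, charging $\delta$ to each survey. Every survey makes at least one follow of its own, so the count in (a) allows at most $F$ surveys. □

**One hop detects every cheap distinction** The next proposition bounds the power of arbitrary adaptive tests in terms of profiles.

**Proposition 2.** *Let $0\le\ell\le L$, and suppose $I(\Pi_{a-1})\le1/t_a$ for $1\le a\le\ell$. Suppose also that the $\ell$-profiles of any two types in a cell of $\Pi_\ell$ differ by at most $\varepsilon$ in each coordinate. Then $I(\Pi_\ell)\le G\varepsilon^2$.*

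*Proof.* We construct a network in which types in the same cell are exactly indistinguishable. We then compare it with the true network, first for one mention and then for whole tests.

*Step 1: the modified network.* Choose one type in each cell of $\Pi_\ell$, and let $\bar\imath$ be the one chosen in the cell of $i$. Put $\hat R(i,\cdot)=R(\bar\imath,\cdot)$. For $z\in C\in\Pi_\ell$, put

$$\hat P(i,z)=P(\bar\imath,C)\,\frac{P(i,z)}{P(i,C)},$$

or $\hat P(i,z)=P(\bar\imath,z)$ if $P(i,C)=0$. In this network, the law of an outcome and of the cell of a mention depends only on the cell of the followed user. So two starting types in the same cell give every test the same transcript law.

*Step 2: one mention.* Let $\nu,\nu'$ be $P(i,\cdot),\hat P(i,\cdot)$, in either order. We claim that every test, run in the true network, satisfies

$$h^2(\nu Q,\nu'Q)\le\eta\,\nu(c),\qquad \eta=64S^5\varepsilon^2. \tag{6}$$

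Define $\kappa,y$ from $\nu$, and $y'$ from $\nu'$, as in (3). Since $\hat P(i,\cdot)$ has the same cell masses as $P(\bar\imath,\cdot)$, we have $|\sqrt{y(C)}-\sqrt{y'(C)}|\le\varepsilon$ for every cell of levels $1,\dots,\ell$. Interpolate by

$$\nu^a=\sum_{C\in\Pi_a}\nu(C)\,\nu'(\cdot\mid C),$$

reading $\nu'(\cdot\mid C)$ as $\nu(\cdot\mid C)$ when $\nu'(C)=0$. Then $\nu^0=\nu'$. Also $\nu^\ell=\nu$, by the construction of $\hat P$.

Both $\nu^a$ and $\nu^{a-1}$ give mass $\nu(D)$ to each $D\in\Pi_{a-1}$. Suppose $\nu(D)>0$, and let $\sigma,\sigma'$ be their conditional laws on $D$. These coincide if $\nu'(D)=0$, so assume $\nu'(D)>0$.

Let $\mathbf x=(\sqrt{y(C)})_C$ and $\mathbf x'=(\sqrt{y'(C)})_C$, indexed by the level-$a$ cells in $D$. Then $\|\mathbf x\|^2=\nu(D)/\kappa(D)$. The laws $\sigma,\sigma'$ differ only in the weights they give these cells, so

$$h^2(\sigma,\sigma')=\frac12\Big\|\frac{\mathbf x}{\|\mathbf x\|}-\frac{\mathbf x'}{\|\mathbf x'\|}\Big\|^2\le\frac{2\kappa(D)}{\nu(D)}\|\mathbf x-\mathbf x'\|^2. \tag{7}$$

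Next choose $b\le a-1$ with $t_{b+1}\nu(D_b)\ge\kappa(D)/S$, and choose $w\in D_b$ with $c(w)\le\nu(c)/\nu(D_b)$. For all $z\in D$, inequality (2) gives $h^2(Q_w,Q_z)\le c(w)/t_{b+1}$. Therefore

$$\max_{z,z'\in D}h^2(Q_z,Q_{z'})\le\frac{4S\,\nu(c)}{\kappa(D)}. \tag{8}$$

Lemma 1 with (7) and (8) yields
$$\nu(D)\,h^2(\sigma Q,\sigma'Q)\le64S^2\nu(c)\|\mathbf x-\mathbf x'\|^2 .$$
Sum over $D$ and use convexity. Level $a$ has at most $S$ cells, so $h^2(\nu^aQ,\nu^{a-1}Q)\le64S^3\varepsilon^2\nu(c)$. The triangle inequality over the $\ell\le S$ levels proves (6).

*Step 3: whole tests.* Fix a test with at most $m$ follows and a starting type. In world $g$, users of generations at most $g$ use $(\hat R,\hat P)$, and later generations use $(R,P)$. For a test of depth $d$, world 0 is the true network and world $d$ is the modified one.

Generate in advance $m$ outcomes and $m$ mentions for every potential user. To compare worlds $g-1$ and $g$, condition on all types up to generation $g$ and on all outcomes of earlier generations. These have the same joint law in both worlds.

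What remains are independent components of two kinds:

- The outcomes of generation-$g$ users. Reading one costs one follow, and its two laws have $h^2\le S\varepsilon^2/2\le\eta$.
- The subtrees of the users they mention. These evolve in the true network, so (6) applies with the cost measured in either world.

Lemma 2 and convexity bound the Hellinger distance between consecutive worlds by $2\sqrt{\eta m}$. For $i,j$ in the same cell, pass from $i$ in world 0 to world $d$, and then back to $j$ in world 0. By Step 1, this gives $h^2(Q_i,Q_j)\le16d^2\eta m$. Lemma 3 now gives $I(\Pi_\ell)\le1280\,d^2\eta\le G\varepsilon^2$. □

Call the guess *correct* if all shifts are safe and, for $1\le \ell\le L$, the price $t_\ell$ is the largest power of two not exceeding $\min\{N,1/I(\Pi_{\ell-1})\}$. These values are nondecreasing, and each is determined by the earlier choices. Hence

$$\Pr(\text{correct guess})\ge\big(2+2\log_2N\big)^{-S}. \tag{9}$$

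Under a correct guess,

$$I(\Pi_a)\le1/t_{a+1}\qquad\text{for all }0\le a\le L. \tag{10}$$

Only the case $a=L$ needs proof, and it is immediate if $t_\ell=N$ for some $\ell\le L$. Otherwise $I(\Pi_{\ell-1})>1/(2t_\ell)=G\varepsilon_\ell^2$ for every $\ell\le L$. By Proposition 2, two types in some cell of $\Pi_{\ell-1}$ then differ by more than $\varepsilon_\ell$ in a coordinate, and the rounding (4) separates them. After $S-1$ strict refinements all cells are singletons, so $I(\Pi_L)=0$.

**What a policy that knows the network can do** Let $C_a(j)$ be the cell of $\Pi_a$ containing $j$. Define

$$\rho(i,j)=\min\Big\{1,\frac{N\,P(i,j)}{\kappa_i(C_L(j))}\Big\},\qquad \Phi(j)=\max_{x_0=i_0,\dots,i_s=j}\ \prod_{q=1}^s\rho(i_{q-1},i_q),$$

where the maximum is over sequences of distinct types.

**Proposition 3.** *Under a correct guess, $\varphi(j)\le(8S^2d^2)^S\,\Phi(j)$ for every $j$.*

*Proof.* Call the user who mentioned $v$ its *parent*. Call $v$ a *founder* if none of its proper ancestors has its type. Assign to each founder a *route*, which is a sequence of distinct types. The seed has route $(x_0)$. If a founder of type $j$ has a parent of type $i$, its route is that of its founder ancestor of type $i$, followed by $j$.

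Let $\alpha(\gamma)$ be the supremum, over benchmark policies, of the probability of naming a founder with route $\gamma$. Let $U_\gamma$ consist of these founders and their descendants. Any benchmark policy names a member of $U_\gamma$ with probability at most $d\,\alpha(\gamma)$, since it could instead name a uniformly random user on the line from the seed to its named user. Stopping just before each follow shows that it makes at most $nd\,\alpha(\gamma)$ follows in $U_\gamma$ in expectation.

Let $\gamma$ end in $i$, and let $\gamma'$ be $\gamma$ followed by a new type $j$. We show that

$$\alpha(\gamma')\le8Sd^2\,\rho(i,j)\,\alpha(\gamma). \tag{11}$$

Fix a benchmark policy, a potential user $u$, and one potential mention $v$ of $u$. Condition on the types of $u$ and its ancestors, and suppose that $u\in U_\gamma$ and $u$ has type $i$. The type of $v$ has law $\nu=P(i,\cdot)$. Simulating everything outside the subtree of $v$ turns the policy into a test started at $v$. Let $c(z)$ be its expected cost and $f(z)$ the probability that $v$ is named, when $v$ has type $z$.

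For $w\in C_a(j)$, inequality (10) and $t_{a+1}\le N$ give

$$f(j)\le2f(w)+4h^2(Q_w,Q_j)\le\frac{4\,(c(w)+Nf(w))}{t_{a+1}}.$$

Multiply by $t_{a+1}\nu(w)$, and sum over $w\in C_a(j)$ and $0\le a\le L$. This gives $\kappa_i(C_L(j))f(j)\le4S\,\nu(c+Nf)$, that is,

$$\nu(j)f(j)\le\frac{4S\,P(i,j)}{\kappa_i(C_L(j))}\,\nu(c+Nf).$$

Average over the conditioning and sum over all pairs $(u,v)$. The left side bounds the probability of naming a founder with route $\gamma'$. On the right, every counted follow is in $U_\gamma$ and is counted at most $d$ times, and every counted naming is in $U_\gamma$. So the terms $\nu(c+Nf)$ contribute at most $(dn+N)\,d\,\alpha(\gamma)\le2d^2N\alpha(\gamma)$ in total.

This proves (11) when $\rho(i,j)<1$. When $\rho(i,j)=1$, use $\alpha(\gamma')\le d\,\alpha(\gamma)$, which holds because founders with route $\gamma'$ lie in $U_\gamma$.

Finally, every user of type $j$ lies in $U_\gamma$ for a route $\gamma$ ending in $j$. There are at most $S^S$ routes, each with fewer than $S$ steps. Iterating (11) and summing $d\,\alpha(\gamma)$ over these routes proves the claim. □

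**What one hop of the algorithm does** The same numbers $\rho(i,j)$ bound the progress of BlockScout from below.

**Proposition 4.** *Suppose $\delta\le1/2$. In an ideal run, one iteration of the main loop moves from a user of type $i$ to a user of type $j$ with probability at least $\rho(i,j)/(16S^2)$.*

*Proof.* Assume $P(i,j)>0$. Write $C_a=C_a(j)$ and $B=16KSN$. Let $a$ be the largest index in $\{0,\dots,L-1\}$ such that $a=0$ or $y_i(C_a)\ge1/N$. By Proposition 1(b), $C_a$ is represented with probability at least $1/2$.

Given this, the trials for $C_a$ are fresh. Put $p=P(i,C_{a+1})$ and $\kappa=\kappa_i(C_a)$. By a union bound and Markov's inequality, trial $s$ takes place and is the first to land in $C_{a+1}$ with probability at least
$$p\big(1-(s-1)p-(s-1)\kappa/B\big).$$
This is at least $p/2$ whenever $s-1\le\frac14\min\{1/p,B/\kappa\}$. So $C_{a+1}$ receives a representative with probability at least $\frac18\min\{1,Np/\kappa\}$. That representative has type $j$ with conditional probability $P(i,j)/p$.

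It remains to check that $\min\{1,Np/\kappa\}\,P(i,j)/p\ge\rho(i,j)$. If $Np/\kappa<1$, this follows from $\kappa\le\kappa_i(C_L)$. Otherwise $a+1=L$ by the choice of $a$, and it follows from $\kappa_i(C_L)\ge Np$. The representative is then selected with probability at least $1/S^2$. □

*Proof of Theorem 1.* Put $\Lambda_1=S(128S^4d^2)^S$. Since $\log F=\log n+O(S\log(dSK))$, a large enough $C_0$ ensures $F\delta\le1/(n\Lambda_1)$.

Condition on a correct guess, and take a sequence of types attaining $\Phi(j)$. With probability $1/S$, the variable $H$ equals its number of steps. By Propositions 4 and 3, the ideal run names type $j$ with probability at least

$$\frac{\Phi(j)}{S(16S^2)^S}\ge\frac{\varphi(j)}{\Lambda_1}.$$

By Proposition 1(c), the actual run does so with probability at least $(\varphi(j)-1/n)/\Lambda_1$. In view of (9), we may take
$$\Lambda=\max\{F/n,\ \Lambda_1(2+2\log_2N)^S\}=(dS\log n)^{O(S)}. \qquad\square$$

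## 4 Consequences and Limits

Both corollaries below are under the assumptions of Theorem 1.

### 4.1 Cumulative reward

Let $g:\Omega\to[0,1]$ be a reward function, and let $\mu(j)$ be the mean reward of type $j$. Consider $k$ streams, each with its own seed of type $x_0$ and each making one follow per period.

**Corollary 1.** *Let $2/n\le p\le1$ and $T\ge2$. There is a policy, depending only on $n,d,S,p,T$ and $g$, whose expected reward over $T$ periods is at least*

$$kT\mu(j)-O\Big(k\log T\,\Big(\frac{n\Lambda^2}p+\sqrt{\frac{\Lambda T}p}\Big)\Big)$$

*for every type $j$ with $\varphi(j)\ge p$.*

*Proof.* Each stream runs BlockScout $M=\lceil2\Lambda\ln T/p\rceil$ times. By Theorem 1, the named users include one of type $j$, except with probability $1/T$. The stream then runs MOSS on these users. On $M$ arms with rewards in $[0,1]$, MOSS has expected regret at most $49\sqrt{MT}$ over $T$ rounds (Audibert and Bubeck 2009). The loss per stream is at most $Mn\Lambda+49\sqrt{MT}+1$. □

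The discovery phase does not use $g$, so one crawl serves every reward function on $\Omega$.

A term linear in $n$ cannot be avoided by a single stream of depth $d$. Suppose $j$ beats every other type by $\Delta$, and $n$ is the least budget for which $\varphi(j)\ge1/2$. Then each of the first $n$ follows misses type $j$ with probability above $1/2$. The regret is thus at least $n\Delta/2$, even with full knowledge of the network.

### 4.2 Comparing two users

**Corollary 2.** *There is a procedure, depending only on $n,d,S$, that takes two users and makes $n(dS\log n)^{O(S)}$ follows. With probability at least $1-1/n$, it answers "same" if their types are equal, and "different" if some test of depth $d$ with $n$ follows separates their types by total variation at least $1/2$.*

*Proof.* Use the construction with $16n$ in place of $n$. A separating test has $h^2\ge1/8$. By (10), a correct guess therefore puts the two types in different cells of $\Pi_L$.

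Draw $O(\Lambda\log n)$ guesses, so that one is correct except with probability $1/(2n)$. For each guess, run $\mathrm{Same}_L(u,v)$ and $\mathrm{Same}_L(u,u)$, each $O(\log(n\Lambda))$ times. Answer "different" if the two frequencies of yes differ by more than $1/2$ for some guess.

For equal types the two calls have the same law under every guess. For separated types and a correct guess, their probabilities of yes differ by at least $3/4$. Hoeffding's inequality concludes. □

### 4.3 The dependence on the number of communities

The following construction adapts the combination locks used in reinforcement learning (Krishnamurthy, Agarwal, and Langford 2016).

**Proposition 5.** *Let $S\ge6$, $d\ge S$, $n\ge2S^2$ and $m=\lfloor S/2\rfloor-1$. Any algorithm with the guarantee of Theorem 1 has $\Lambda^2\ge m^m/32$.*

*Proof.* Draw a secret word $s$ uniformly from $\{1,\dots,m\}^m$. The network has $2m+2\le S$ types.

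- An ordinary type $o_a$, for $1\le a\le m$, produces outcome $a$ and mentions a uniform ordinary type.
- The seed type $x_0$ produces outcome 1, and $x_q$ produces outcome $s_q$ for $1\le q\le m$.
- For $q<m$, type $x_q$ draws a uniform $a$. It mentions $x_{q+1}$ if $a=s_{q+1}$, and $o_a$ otherwise.
- Type $x_m$ mentions a target type with probability $8/n$, and a uniform ordinary type otherwise. The target produces outcome $m+1$ and mentions its own type.

A policy that knows $s$ examines mentions until it sees the next letter, and moves to that user. It identifies a target in $2(m^2+n/8)\le n/2$ expected follows, at depth $m+2\le d$. So $\varphi(\text{target})\ge1/2$.

Now replace the probability $8/n$ by zero. Every mentioned user then has an independent uniform outcome label, so the transcript of an algorithm that does not know $s$ is independent of $s$. A user has type $x_m$ only if the labels along its ancestral line spell $s$. Each follow therefore falls on type $x_m$ with probability at most $m^{-m}$.

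Couple this network with the original one until a target appears. With $n\Lambda$ follows, a target appears with probability at most $8\Lambda m^{-m}$, on average over $s$. The guarantee requires at least $1/(4\Lambda)$. □

## 5 Related Work

### 5.1 Data Capture

The discovery mechanism studied here comes from Gisselbrecht et al. (2015). Focused crawling (Chakrabarti, van den Berg, and Dom 1999) has a similar goal, and Diligenti et al. (2000) valued irrelevant pages by the pages they lead to. Valko (2016) lists optimal regret for crawling bandits as an open problem. Corollary 1 addresses it in one stochastic model. Kong et al. (2026) plan peer-referral recruitment with a generative model of referrals, whereas our question is the cost of having no model.

When quality is observed exactly and better candidates have better offspring, keeping the best candidate is optimal (Borisovsky and Eremeev 2008). Fackeldey and Schütte (2026) bound the cost of such elitist search under noise in terms of fitness gaps. The networks considered here need not have any such order, and useful users may have the same outcome law as useless ones.

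### 5.2 Bandits and Hidden States

In arm-acquiring bandits (Whittle 1981), new arms arrive but the states and the model are known. In infinitely many-armed bandits (Berry et al. 1997), new arms come from one reservoir, which corresponds to a matrix $P$ with equal rows. Standard guarantees for partially observed decision processes assume that observations reveal the hidden state to a quantified degree (Liu et al. 2022). Theorem 1 needs no such assumption, but it relies on the ability to return to a user. Conditional queries, a related form of access, make hidden Markov models learnable in polynomial time (Liu and Moitra 2025). That result concerns the law of a sequence, and does not compare the learner's cost with that of the best adaptive search.

Several ingredients have earlier sources. Larsen and Skou (1991) showed that tests able to copy a state characterize probabilistic bisimulation. Proposition 2 and Corollary 2 can be read as cost-sensitive counterparts of this fact. The modified network uses lumpability (Kemeny and Snell 1960). Keeping a representative of each cell appears in Go-Explore (Ecoffet et al. 2021), where the cells are observed. Randomly shifted rounding is a standard way to make estimates reproducible (Impagliazzo et al. 2022).

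## 6 Conclusion

On block networks with a fixed number of communities and outcomes, one algorithm discovers sources within a polylogarithmic factor of every informed policy of polylogarithmic depth. The proof shows that one-hop profiles detect every cheap distinction between types, and that one path through the types accounts for the success of any benchmark policy, up to the stated factors.

The constants are large, and we make no claim about practical performance. The depth restriction on the benchmark is a real limitation of the result: for $d=n$, the overhead is only bounded by $(nS)^{O(S)}$. We do not know whether a polylogarithmic overhead is possible for fixed $S$ at unrestricted depth. Networks whose users change type over time also remain open.
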